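\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\gN}{\mathcal N}
\newcommand{\gL}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\rm sc}}
\newcommand{\dd}{\mathrm d}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Removing Instability from Diffusion ODEs:\\ Exact Reconstruction with a Logarithmic Lipschitz Constant}
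\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion reconstruction carries an image to noise along the probability flow ODE (PF-ODE) and then integrates back. The return trip can amplify errors exponentially in the dimension $n$, and this instability has been attributed to the sparsity of the data. We prove that it can be removed. For every distribution on $[0,1]^n$, smoothed at noise level $\sigma$, we use its score to build a new ODE on $\R^n$, running for unit time, whose velocity is globally $O(\log(n/\sigma\eps))$-Lipschitz. This order is optimal. The new ODE generates the data within total variation $\eps$. It also gives all but an $O(\eps)$ fraction of the data the same inverted noise as the PF-ODE, up to distance $\eps$. Its generation and inversion mappings are computed exactly with polynomially many score evaluations, and they amplify errors at most polynomially on every input. Near any given image, with high probability over the construction, the Jacobian of generation is a multiple of the identity, and in high dimension it is a contraction. The construction also works with a learned score that is only $L^2$-accurate and need not be continuous.
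\end{abstract}

\section{Introduction}

A diffusion model provides a deterministic correspondence between images and noise through the probability flow ODE (PF-ODE)~\cite{ddim,songsde}. Following this ODE from an image to noise is called inversion, and following it back is called generation. Editing and translation methods invert an image and then generate from the inverted noise under a new condition~\cite{mokady,ddib}. The least that they require is that the round trip with an unchanged condition, called reconstruction, returns the image.

This often fails. Zhang et al.~\cite{source} trace the failure to \emph{instability}: generation magnifies small errors in the inverted noise. They argue that the cause is the sparsity of the generated distribution, and they identify overcoming it as an important task. Exactly reversible solvers~\cite{edict,bdia,belm} do not overcome it, since their output can remain sensitive to the inverted noise~\cite{pnp}. The difficulty is not confined to one solver or one ODE. Already for a mixture of two Gaussians in $\R^n$, every map that transports Gaussian noise exactly to the data can be forced to have a Lipschitz constant exponential in $n$. This leads to the question that we study.

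\begin{quote}
\emph{For arbitrary data, is there a stable ODE that does the job of the PF-ODE? It should produce nearly the same distribution, assign nearly the same noise to each image, and be efficiently computable from the same network.}
\end{quote}

We show that there is. Let the data be any distribution on $[0,1]^n$ smoothed at level $\sigma$, and allow an error $\eps$. Theorem~\ref{thm:main} constructs an ODE on the time interval $[0,1]$, with no extra dimensions, that has the following properties.
\begin{enumerate}[leftmargin=2em,itemsep=0ex]
\item Its velocity is $O(\log(n/\sigma\eps))$-Lipschitz everywhere. Reconstruction therefore amplifies any error, on any input, by at most a polynomial factor. No ODE can improve the logarithm by more than a constant factor in the worst case.
\item It generates the data within total variation $\eps$, and its inverted noise agrees with that of the PF-ODE up to $\eps$ on typical data.
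\item Its two flow maps are evaluated exactly, each at the cost of a constant number of runs of an ordinary diffusion sampler.
\item At any given image, including one far from the data, it has with high probability no instability in the sense of~\cite{source}, provided that the dimension is at least logarithmic in the other parameters.
\end{enumerate}
Properties 1, 3 and 4 hold for every network. Only property 2 depends on the accuracy of the network, and only through its $L^2$ score error. We assume no log-concavity, isoperimetry or manifold structure.

\myparagraph{Mechanism of stabilization.}
We divide space into small cubes separated by thin gaps. The network only decides which cube goes where. The position of a point within its cube is carried along by a translation and a uniform scaling, so it never meets the Jacobian of the score. Two things have to be proved. The first is that the cubes of the data can be matched, efficiently and in both directions, with cubes of equal Gaussian mass. We obtain the matching by running slightly noisy inversion and generation chains against each other, so that the random digits consumed by one are returned by the other. The second is that any such matching, however chaotic, is carried out by a \emph{constant} number of flows with logarithmic Lipschitz constants. Distortion then does not compound over the steps of the sampler.

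\myparagraph{Main organization.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lower} shows how much instability every generator must have. Section~\ref{sec:main} states the main theorem, its consequences, and the two results from which it follows. Section~\ref{sec:related} credits earlier work. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $\gamma=\gN(0,I_n)$, and $\|\cdot\|$ is the Euclidean norm. We write $G_\#\gamma$ for the law of $G(Z)$ with $Z\sim\gamma$, and we use the same symbol for a law and its density. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Data, probability flow ODE and score network}\label{sec:setting}

Let $\mu$ be any probability measure on $[0,1]^n$ and let $0<\sigma\le1/10$. The target distribution is
\[
\nu=\mu*\gN(0,\sigma^2I),
\]
which corresponds to the usual early stopping. Let $p_t$ be the law at time $t$ of the Ornstein--Uhlenbeck process started from $\nu$. It is the law of $e^{-t}Y+\sigma_tZ$, where $Y\sim\mu$ and $Z\sim\gamma$ are independent and $\sigma_t^2=1-(1-\sigma^2)e^{-2t}$. With $s_t=\nabla\log p_t$, the PF-ODE is
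\begin{equation}\label{eq:pf}
\dot x_t=-x_t-s_t(x_t).
\end{equation}
Let $\Phi_t$ be its flow and $\Phi=\lim_{t\to\infty}\Phi_t$. The map $\Phi$ is the \emph{PF-ODE inversion mapping}. It is a homeomorphism with $\Phi_\#\nu=\gamma$, and its inverse is the Kim--Milman map~\cite{km,ms}. The flow matching ODE used in~\cite{source} differs from~\eqref{eq:pf} by a change of time and scale, and has the same endpoint map.

We use an accuracy parameter $0<\eps\le1/10$ and a noise parameter $0<\eta\le1$. Put
\[
m=\frac{n}{\sigma\eta\eps},\qquad T=\log m,\qquad N=\lceil m^{C_0}\rceil,\qquad h=T/N,
\]
where $C_0$ is a sufficiently large absolute constant. A \emph{network} is any family of measurable maps $\hat s_0,\dots,\hat s_N:\R^n\to\R^n$. Its score error $\esc$ is defined by
\[
\esc^2=h\sum_{k=0}^N\E_{X\sim p_{kh}}\|\hat s_k(X)-s_{kh}(X)\|^2 .
\]
We count network calls and, separately, exact real operations. The latter are arithmetic, comparison, integer part, $\exp$, $\log$, and the one-dimensional Gaussian distribution function and its inverse.

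\subsection{Measures of instability}

Following~\cite{source}, the instability coefficient and the intrinsic instability coefficient of a generator $G$ at $z$ are
\[
\mathcal A_G(z,\delta)=\frac{\|G(z+\delta)-G(z)\|}{\|\delta\|},\qquad
\mathcal E_G(z,v)=\frac{\|\nabla G(z)v\|}{\|v\|}.
\]
The generator is called unstable at $z$ if $\mathcal E_G(z,v)>1$ for some $v$. If $G$ is bi-Lipschitz and $G_\#\gamma$ has density $p_{\rm gen}$, the change of variables formula gives, almost everywhere,
\begin{equation}\label{eq:volume}
\max_v\mathcal E_G(z,v)\ \ge\ |\det\nabla G(z)|^{1/n}=\Big(\frac{\gamma(z)}{p_{\rm gen}(G(z))}\Big)^{1/n}.
\end{equation}
This volume bound underlies the analysis in~\cite{source}. We also use a stronger, global notion of stability.

\begin{definition}[$\Lambda$-flow]
Let $u_t:\R^n\to\R^n$ be piecewise continuous in $t\in[0,1]$, and $\Lambda$-Lipschitz in space for every $t$. Let $H$ be the map from time $0$ to time $1$ of $\dot x_t=u_t(x_t)$. We call $H$ the \emph{inversion mapping} and $G=H^{-1}$ the \emph{generation mapping}, and we say that $G$ is a \emph{$\Lambda$-flow}.
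\end{definition}

By Gr\"onwall's inequality, both mappings of a $\Lambda$-flow are $e^\Lambda$-Lipschitz. In particular, $\mathcal A_G\le e^\Lambda$ everywhere.

\section{Instability that no generator can avoid}\label{sec:lower}

We first record what can be hoped for. The proofs use standard Gaussian inequalities, and the first bound follows the argument of Salmona et al.~\cite{salmona}.

\begin{theorem}[Limits of stability]\label{thm:lower}
Let $0<\sigma\le1/10$ and $0\le\eps\le1/10$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0ex]
\item Let $\mu$ be uniform on the two points $\mathbf 0$ and $\mathbf 1=(1,\dots,1)$. Every map $G$ with $\TV(G_\#\gamma,\nu)\le\eps$ satisfies
\[
\Lip(G)\ge\frac{\sqrt n}{12\,(\eps+e^{-n/(32\sigma^2)})}.
\]
If $G$ is also a $\Lambda$-flow and $\eps\ge e^{-n/(32\sigma^2)}$, then $\Lambda\ge C^{-1}\log(n/\sigma\eps)$.
\item There is a measure $\mu$ on $\{0,1\}^n$ with the following property. Let $Z,\xi\sim\gamma$ be independent, $0<\theta\le1$, and $Z'=\sqrt{1-\theta^2}Z+\theta\xi$. Every measurable $G$ with $\TV(G_\#\gamma,\nu)\le\eps$ satisfies
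\[
\Pr\big[\|G(Z')-G(Z)\|<\sqrt n/10\big]\le2\eps+2e^{-n/2}+e^{-n\theta^2/32}.
\]
\end{enumerate}
\end{theorem}

With $\eps=0$, part (i) shows that $\Phi^{-1}$, like every exact generator, can have Lipschitz constant $e^{\Omega(n/\sigma^2)}$. Some error in distribution must therefore be allowed. Once it is, the best conceivable result is a logarithmic $\Lambda$. Part (ii) shows that even random errors in the noise must be polynomially small per coordinate.

\section{A stable ODE for every data distribution}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Removal of instability]\label{thm:main}
In the setting of Section~\ref{sec:setting}, one can build a velocity field $u$ on $[0,1]\times\R^n$ from the network $\hat s$ and a random seed $\omega$, drawn once and then frozen, whose inversion and generation mappings $H$ and $G$ satisfy the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
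\item \textbf{Global stability.} For every $\omega$ and every network, $G$ is a $(C\log m)$-flow. In particular,
\[
\|G(H(x)+\delta)-x\|\le m^C\|\delta\|\qquad\text{for all }x,\delta\in\R^n .
\]
\item \textbf{Cost.} Each of $u_t(x)$, $H(x)$ and $G(z)$ is computed exactly, at every point, with $O(N)$ network calls and $m^C$ operations.
\item \textbf{Distribution.} $\E_\omega\TV(G_\#\gamma,\nu)=\E_\omega\TV(H_\#\nu,\gamma)\le\esc/\sqrt\eta+\eps$.
\item \textbf{Inverted noise.} For $X\sim\nu$ independent of $\omega$, and every $r>0$,
\[
\Pr\big[\|H(X)-\Phi(X)\|>r\sqrt n\big]\le\frac{2\esc}{\sqrt\eta}+\eps+\frac{C\eta\log m}{r^2}.
\]
\item \textbf{Local stability.} Fix any $x\in[-m,m]^n$. Fix any network $\hat s'$ within uniform distance $m^{-C}$ of $\hat s$, possibly $\hat s$ itself, and let $G'$ be built from $\hat s'$ with the same $\omega$. With probability at least $1-\eps$ over $\omega$, there is a number $0<\lambda\le0.91\,m^{C/n}$ such that
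\[
G'(H(x)+\delta)=x+\lambda\delta\qquad\text{for all }\|\delta\|\le m^{-C}.
\]
\end{enumerate}
\end{theorem}

Take exact scores and $\eta=1$. Then (a), (c) and Theorem~\ref{thm:lower}(i) determine the best possible Lipschitz constant. For $e^{-n/(32\sigma^2)}\le\eps\le1/10$,
\begin{equation}\label{eq:minimax}
\sup_\mu\ \inf\big\{\Lambda:\text{ some $\Lambda$-flow $G$ has }\TV(G_\#\gamma,\nu)\le\eps\big\}
=\Theta\Big(\log\frac n{\sigma\eps}\Big).
\end{equation}

The parameter $\eta$ trades tolerance of score error against agreement with the PF-ODE. At $\eta=1$, part (c) has the form of the usual guarantee for stochastic samplers~\cite{chen}. For small $\eta$, part (d) needs only $\esc\ll\sqrt\eta$ and $\eta\log m\ll r^2$. The dimension enters these conditions through the logarithm alone.

\subsection{Consequences for reconstruction and editing}

When $n\ge C\log m$, part (e) gives $\lambda<1$. So for \emph{any} distribution of test images on $[0,1]^n$, the probability of instability studied in~\cite{source} is at most $\eps$ on average over $\omega$. At the stable points $\nabla G=\lambda I$, and the volume bound~\eqref{eq:volume} holds with equality.

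Sparsity does not prevent this, because of the $n$-th root in~\eqref{eq:volume}. We reserve a fraction $m^{-C}$ of the Gaussian mass for images to which the model gives too little weight. This costs little in total variation, and only a factor $m^{C/n}$ in the coefficient. Such an image $x$ receives a noise close to $2x$, which need not be close to $\Phi(x)$. This is why (d) concerns images drawn from $\nu$.

The stable ODE does not depend on a special solver.

\begin{corollary}[Euler reconstruction]\label{cor:euler}
Let $\widehat H$ and $\widehat G$ be obtained by applying Euler's method with $N_E$ equal steps to $u$, forward and backward in time. For every $\omega$, every network and every $x\in\R^n$,
\[
\|\widehat G(\widehat H(x))-x\|\le m^C(1+\|x\|)/N_E .
\]
\end{corollary}

It also preserves the correspondence on which editing by inversion relies.

\begin{corollary}[Agreement with the PF-ODE]\label{cor:edit}
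Use exact scores and $\eta=(\sigma\eps/n)^{C_1}$, with $C_1$ a large absolute constant. Then $G$ is an $O(\log(n/\sigma\eps))$-flow, and for $X\sim\nu$ and $Z\sim\gamma$,
\[
\Pr[\|H(X)-\Phi(X)\|>\eps]\le2\eps,\qquad\Pr[\|\Phi(G(Z))-Z\|>\eps]\le3\eps .
\]
Apply the construction to two targets $\nu_1,\nu_2$ with independent seeds, and let $X'=G_2(H_1(X))$ with $X\sim\nu_1$. Then the law of $X'$ is within $2\eps$ of $\nu_2$ in total variation, and $\|\Phi_2(X')-\Phi_1(X)\|\le2\eps$ with probability at least $1-6\eps$.
\end{corollary}

Thus a typical output $G(Z)$ is the exact PF-ODE output of a noise within $\eps$ of $Z$. The editing map $G_2\circ H_1$ is exactly invertible and polynomially bi-Lipschitz.

\subsection{From two noisy chains to one stable flow}\label{sec:chains}

Theorem~\ref{thm:main} follows from a statement about general Gaussian Markov chains. Let $f_k,g_k:\R^n\to\R^n$ be measurable and $\alpha_k,\beta_k>0$, for $1\le k\le N$. Here $N$ may be any positive integer. Define two laws on paths $(X_0,\dots,X_N)$:
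\begin{align*}
\text{inversion chain }P:&\quad X_0\sim\nu,&X_k&\sim\gN(f_k(X_{k-1}),\alpha_k^2I),\\
\text{generation chain }Q:&\quad X_N\sim\gamma,&X_{k-1}&\sim\gN(g_k(X_k),\beta_k^2I).
\end{align*}
Let $M\ge1000$ be an odd integer that is at least $n$, $N$, $1/\sigma$ and every $1/\alpha_k$ and $1/\beta_k$. Call a path \emph{confined} if all its points lie in $[-M,M]^n$. The \emph{mismatch} of the two chains is
\[
\tau=1-\int_{\text{confined paths}}\min(P,Q).
\]

\begin{theorem}[Stabilization of a pair of chains]\label{thm:chains}
From $(f_k,g_k,\alpha_k,\beta_k)_k$ and a random seed $\omega$ one can build a velocity field $u$ whose mappings $H$ and $G$ satisfy the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0ex]
\item For every $\omega$, $G$ is a $(C\log M)$-flow.
\item Each of $u_t(x)$, $H(x)$ and $G(z)$ is computed with $O(N)$ evaluations of the maps $f_k,g_k$ and $M^C$ operations.
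\item $\E_\omega\TV(G_\#\gamma,\nu)\le\tau+C/M$.
\item Let $X\sim\nu$ be independent of $\omega$. There is a path $(y_0,\dots,y_N)$, determined by $(X,\omega)$, whose law is within $C/M$ of $P$ in total variation. It satisfies $\|y_0-X\|\le M^{-3}$, and $\|y_N-H(X)\|\le M^{-3}$ with probability at least $1-\tau-C/M$.
\item Fix $x\in[-M/2,M/2]^n$ and maps $f_k',g_k'$ within uniform distance $M^{-7}$ of $f_k,g_k$. Let $G'$ be built from them with the same $\omega$. With probability at least $1-8/M$, there is $0<\lambda\le0.91M^{2/n}$ with $G'(H(x)+\delta)=x+\lambda\delta$ for all $\|\delta\|\le M^{-23}$.
\end{enumerate}
\end{theorem}

We apply it with
\begin{equation}\label{eq:chains}
\begin{gathered}
f_k(x)=x-h\big(x+(1-\eta)\hat s_{k-1}(x)\big),\qquad
g_k(x)=x+h\big(x+(1+\eta)\hat s_k(x)\big),\\
\alpha_k=\beta_k=\sqrt{2\eta h}.
\end{gathered}
\end{equation}
At $\eta=0$ these would be Euler inversion and Euler generation for the PF-ODE. At $\eta=1$ they are the usual noising and denoising chains.

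\begin{proposition}[The diffusion chains match]\label{prop:match}
For the chains~\eqref{eq:chains} there is a law $R$ on paths, with marginals $X_k\sim p_{kh}$, such that
\[
\TV(R,P)+\TV(R,Q)\le\esc/\sqrt\eta+\eps/4,\qquad
\E_R\|X_N-\Phi(X_0)\|^2\le Cn\eta\log m .
\]
Moreover, $\Phi$ is $(1/\sigma)$-Lipschitz.
\end{proposition}

We have not optimized $N$. Theorem~\ref{thm:chains} accepts nonuniform steps, so sharper path-space analyses, such as the nearly linear one in~\cite{benton}, can be used in its place.

\myparagraph{Intuitive explanations.}
A deterministic map has no source of fresh noise. We take the noise from the fine digits of the image and store them in one number $r\in[0,1)$. Each step reads an inversion move from $r$ and writes the reverse generation move back into $r$. The step is injective, and it stretches $r$ by the ratio of the two transition probabilities. Over a whole path the stretch is a likelihood ratio. When $P\approx Q$, this ratio is the change of volume needed to turn $\nu$ into $\gamma$.

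The chain makes $Nn$ random choices, so one might expect it to use of order $N$ digits of each coordinate. That would give exponentially small cubes and exponential instability. The key estimate,~\eqref{eq:cut} below, shows that $O(\log M)$ digits suffice for every network. Polynomially small cubes can then be rearranged by five shears. Each shear has a polynomial Lipschitz constant, and after rescaling half of the coordinates it is generated by a velocity with a logarithmic one.

\section{Related works}\label{sec:related}

Our starting point is~\cite{source}, from which we take the instability coefficients and the volume bound. Reversible solvers~\cite{edict,bdia,belm} reconstruct exactly by keeping auxiliary states, and DDPM inversion~\cite{huberman} does so by storing a noise vector for each step. These works do not give stability bounds for general data.

For compactly supported Gaussian mixtures, Mikulincer and Shenfeld~\cite{ms} bound the Lipschitz constant of the Kim--Milman map by an exponential in the squared diameter. Exponential amplification also appears in the analysis of distillation~\cite{gao} and in the optimal transport map to a two-component mixture~\cite{biroli}. Better regularity and stability are known under structural assumptions on the target~\cite{km,ms,stephanovitch,cep}. Distributional guarantees for the PF-ODE with a learned score commonly use stochastic correctors~\cite{provably} or an assumption on the Jacobian of the network~\cite{li}.

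For normalizing flows, Koehler, Mehta and Risteski~\cite{kmr} prove universality in Wasserstein distance with three ill-conditioned coupling layers. Their device of storing information in fine digits is a precursor of Lemma~\ref{lem:perm}. Lee et al.~\cite{lee} obtain well-conditioned flows for log-concave targets with Gaussian padding. We know of no earlier polynomially bi-Lipschitz transport that approximates every $\nu$ in total variation, even without regard to computation. The principle behind Theorem~\ref{thm:lower}(ii), that shattered distributions have no stable samplers, appears for spin glasses in~\cite{ams}.

Our construction uses several known ideas. Writing a Markov transition as an invertible map with an auxiliary uniform variable is due to Murray and Elliott~\cite{murray} and Neal~\cite{neal}; see also~\cite{mixflows}. Interleaving forward and backward transitions is the bits-back scheme of~\cite{bitswap}, and the resulting path weight is that of stochastic normalizing flows~\cite{snf}. We also use dithered quantization~\cite{ziv} and Bennett's method of erasing an input by computing the inverse function~\cite{bennett}. Approximating a measure-preserving map by a permutation of cubes goes back to Lax~\cite{lax}. What is new here is that the auxiliary variable can be absorbed into the data at polynomial resolution, and that the result is an ODE of optimal Lipschitz order that keeps the inverted noise of the PF-ODE.

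\section{Conclusion}

Exponential instability is forced on some data if the distribution must be reproduced exactly. It is never forced once an inverse-polynomial error is allowed. A change of the inverted noise that is small on typical data, and is computable from the score, gives an ODE with the optimal Lipschitz order~\eqref{eq:minimax} and exact, polynomially stable reconstruction on every input.

\myparagraph{Limitations.}
The constant in~\eqref{eq:minimax} is not determined, so the amplification $m^C$ is optimal only up to its exponent. Our exponents are large, and we do not propose the construction as a practical solver. The new ODE does not follow the diffusion marginals at intermediate times, and its velocity is Lipschitz but not smooth. We prove that $H$ is close to $\Phi$, not that $G$ is close to $\Phi^{-1}$. The inverted noise and the network may be inexact, but the internal arithmetic is taken to be exact.

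\myparagraph{Broader Impacts.}
The results are theoretical. We foresee no effects beyond those of research on image generation and editing in general.

\appendix

\section{Pseudocode for tracing a cell}

The network is used only in Algorithm~\ref{alg:trace} and in the same loop run backward. The notation is defined in Appendix~\ref{app:chains}, where the layers of $H$ are also listed.

\begin{algorithm}[H]
\caption{Tracing a cell of the data space}\label{alg:trace}
\begin{algorithmic}[1]
\Statex \textbf{Input}: cell number $i$ of the cube centered at $y_0$
\Statex \textbf{Output}: a noise cube and an interval, or ``irregular''
\State $r\gets iB^{-n}$, \ $\rho\gets B^{-n}$
\For{$k=1,\dots,N$}
\State $r\gets r+\theta_k \bmod 1$
\State find $y_k$ with $r\in I_k(y_k\mid y_{k-1})$ \Comment{one evaluation of $f_k$}
\State \textbf{if} there is none, or $r+\rho>\sup I_k(y_k\mid y_{k-1})$, \textbf{return} irregular
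\State move $[r,r+\rho)$ affinely from $I_k(y_k\mid y_{k-1})$ to $I_k'(y_{k-1}\mid y_k)$ \Comment{one evaluation of $g_k$}
\EndFor
\State \textbf{if} the path is not confined, or $\rho<w_*B^{-n}$, \textbf{return} irregular
\State \textbf{return} $y_N$ and $[r,r+\rho)$
\end{algorithmic}
\end{algorithm}

\section{Detailed proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two facts from~\cite[Chapter~11]{odonnell}. Let $\Psi$ be the standard normal distribution function. Gaussian isoperimetry says that the open $r$-neighborhood of a set $U$ has measure at least $\Psi(\Psi^{-1}(\gamma(U))+r)$. Hypercontractivity implies that standard Gaussian vectors $Z,Z'$ with correlation $\rho\in[0,1]$ satisfy $\Pr[Z,Z'\in U]\le\gamma(U)^{2/(1+\rho)}$.

\begin{proof}[Proof of (i)]
Let $\psi(x)=\langle x,\mathbf 1\rangle/\sqrt n$ and $\beta=\eps+e^{-n/(32\sigma^2)}\le1/4$. Under $\nu$, the law of $\psi$ is the equal mixture of $\gN(0,\sigma^2)$ and $\gN(\sqrt n,\sigma^2)$. So each of the sets $\{\psi\circ G\le\sqrt n/4\}$ and $\{\psi\circ G\ge3\sqrt n/4\}$ has Gaussian measure at least $1/2-\beta$. Their distance is at least $\sqrt n/(2\Lip(G))$. By isoperimetry it is at most $2\Psi^{-1}(1/2+\beta)\le6\beta$. This proves the first bound.

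Now let $G$ be a $\Lambda$-flow. By Markov's inequality, $\nu$ gives mass at least $3/4$ to the union of two balls of radius $2\sigma\sqrt n$. The image of one of them under $G^{-1}$ therefore has Gaussian measure at least $0.3$. This image lies in a ball of radius $2\sigma e^\Lambda\sqrt n$. A ball of radius $\rho\sqrt n$ has volume at most $(2\pi e\rho^2)^{n/2}$, and hence Gaussian measure at most $(\rho\sqrt e)^n$. It follows that $e^\Lambda\ge1/(7\sigma)\ge10/7$. If $\eps\ge e^{-n/(32\sigma^2)}$, the first bound also gives $e^\Lambda\ge\sqrt n/(24\eps)$. Hence
\[
\Lambda\ge\max\Big\{\log\frac{10}7,\ \frac12\log\frac{\sqrt n}{168\,\sigma\eps}\Big\}\ge C^{-1}\log\frac n{\sigma\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{0,1\}^n$ with $|\mathcal C|\ge e^{n/8}$ and pairwise Hamming distances at least $n/4$. Let $\mu$ be uniform on $\mathcal C$. The balls $D_a$ of radius $\sqrt n/5$ around the points $a\in\mathcal C$ are at distance at least $\sqrt n/10$ from each other. Since $\Pr[\|\xi\|>2\sqrt n]\le e^{-n/2}$, each has $\nu(D_a)\ge(1-e^{-n/2})/|\mathcal C|$.

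Choose $U_a\subset G^{-1}(D_a)$ with $\gamma(U_a)=\min\{\gamma(G^{-1}(D_a)),1/|\mathcal C|\}$. Then $\sum_a\gamma(U_a)\ge1-e^{-n/2}-\eps$. If $\|G(Z')-G(Z)\|<\sqrt n/10$, then either one of $Z,Z'$ lies outside $\bigcup_aU_a$, or both lie in the same $U_a$. The first event has probability at most $2\eps+2e^{-n/2}$. For $\rho=\sqrt{1-\theta^2}$ we have $2/(1+\rho)\ge1+\theta^2/4$. So the second event has probability at most $\sum_a\gamma(U_a)^{1+\theta^2/4}\le e^{-n\theta^2/32}$.
\end{proof}

\subsection{Two lemmas on flows}

Let $M\ge\max\{n,1000\}$. Call a map \emph{tame} if it is the time-one map of a field $u$ with two properties:
\begin{itemize}[leftmargin=2em,itemsep=0ex]
\item every $u_t$ is $(C\log M)$-Lipschitz;
\item $[0,1]$ splits into at most $C$ intervals, on each of which $u$ is Lipschitz in $t$ and satisfies $\|u_t(x)\|+\|\partial_tu_t(x)\|\le M^C(1+\|x\|)$.
\end{itemize}
A composition of a bounded number of tame maps is tame: run the fields one after another at a proportionally higher speed.

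For $a,b\in(0,1)$, let $\varphi_{a,b}:[0,1]\to[0,1]$ fix $0$ and $1$, send $a$ to $b$, and be affine on $[0,a]$ and on $[a,1]$. Its inverse is $\varphi_{b,a}$. Given parameters $(a_z,b_z)_{z\in\Z^n}$, the associated \emph{radial map} is
\[
z+\tfrac r2v\ \longmapsto\ z+\tfrac12\varphi_{a_z,b_z}(r)\,v\qquad(z\in\Z^n,\ 0\le r\le1,\ \|v\|=1),
\]
extended by the identity outside these balls. The \emph{squeeze} $S_{a,b}$ applies to every coordinate the one-dimensional radial map with constant parameters $(a,b)$. It sends the cube of side $a$ around each integer point, by a uniform scaling, onto the concentric cube of side $b$. Finally, for a splitting $x=(x',x'')$ of the coordinates, a \emph{shear} is a map $(x',x'')\mapsto(x',x''+F(x'))$, or the same with the two blocks exchanged.

\begin{lemma}\label{lem:tame}
The following maps are tame:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0ex]
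\item $x\mapsto\rho x+v$, with $M^{-C}\le\rho\le M^C$ and $\|v\|\le M^C$;
\item radial maps and squeezes with all parameters in $[M^{-C},1-M^{-C}]$;
\item shears with $\sup\|F\|\le M^C$ and $\Lip(F)\le M^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use the field $(\log\rho)x$ and then the constant field $v$.

(ii) Let $L=\log\frac b{1-b}-\log\frac a{1-a}$, so that $|L|\le C\log M$. The solution of $\dot b_t=Lb_t(1-b_t)$ with $b_0=a$ has $b_1=b$. Differentiating on each of the two affine pieces shows that $\varphi_{a,b_t}$ is the flow of
\[
\chi_t(r)=L\min\{(1-b_t)r,\ b_t(1-r)\}.
\]
This function is $|L|$-Lipschitz in $r$, is $L^2$-Lipschitz in $t$, and vanishes at $r=0$ and $r=1$. The radial map is generated by the field whose value at $z+\frac r2v$ is $\frac12\chi_t(r)v$. Its Jacobian is symmetric with eigenvalues $\chi_t'(r)$ and $\chi_t(r)/r$, both at most $|L|$ in absolute value. The field vanishes on the boundary of each ball, so it is globally $(C\log M)$-Lipschitz. The field of a squeeze acts on each coordinate separately and has the same bound.

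(iii) Let $L=M^C$ bound $\Lip(F)$. Run the three fields $(0,-(\log L)x'')$, $(0,F(x')/L)$ and $(0,(\log L)x'')$, each for unit time. They send $x''$ to $L\,(x''/L+F(x')/L)=x''+F(x')$. Their Lipschitz constants are at most $\log L$, $1$ and $\log L$.
\end{proof}

\begin{lemma}[Five shears]\label{lem:perm}
Let $D\le M^C$ be a positive integer, $\mathcal D=\{-D,\dots,D\}^n$, $\mathcal S\subset\mathcal D$, and let $\pi:\mathcal S\to\mathcal D$ be injective. There is a tame map $\Pi$ such that
\[
\Pi(a+v)=\pi(a)+v\qquad\text{for all }a\in\mathcal S,\ \|v\|_\infty\le1/4 .
\]
The map $\Pi$, its inverse and its velocity are computed with $M^C$ operations and $O(1)$ evaluations of $\pi$ and $\pi^{-1}$, where an evaluation also reports whether the argument is in the domain.
\end{lemma}

\begin{proof}
Split $a=(a',a'')$ into blocks of sizes $n'=\lceil n/2\rceil$ and $n''=\lfloor n/2\rfloor$. Let $E'(a)=a'+(2D+1)a''\in\Z^{n'}$, where $a''$ is padded with a zero if $n$ is odd. Since $n\le3n''$, we can also pack $a$ into a vector $E''(a)\in\Z^{n''}$, using at most three balanced digits in base $2D+1$ per coordinate. Both $E'$ and $E''$ are injective on $\mathcal D$ and easy to invert. For $a\in\mathcal S$ and $b=\pi(a)$, consider the moves
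\[
(a',a'')\to(E'(a),a'')\to(E'(a),E''(a))\to(E'(b),E''(a))\to(E'(b),b'')\to(b',b'').
\]
Each move adds to one block an integer vector that depends only on the other block. In the first and last moves this vector is $(2D+1)a''$ or $-(2D+1)b''$. In the three middle moves, the unchanged block determines $a$ or $b$, and hence both, through $\pi$ or $\pi^{-1}$.

So each move is given by a function $F_0$ on integer vectors. Set $F_0=0$ on arguments that are not of the required form; in the first and last moves these are the arguments outside $\{-D,\dots,D\}^{n''}$. Then $\|F_0\|\le M^C$. Writing $[x]$ for a nearest integer point, extend $F_0$ by
\[
F(x)=F_0([x])\cdot\min\{1,\ 2-4\|x-[x]\|_\infty\}.
\]
The second factor is $4$-Lipschitz, vanishes on the boundaries of the unit cubes, and equals $1$ when $\|x-[x]\|_\infty\le1/4$. Hence $\Lip(F)\le4\sup\|F_0\|$. The five resulting shears are tame by Lemma~\ref{lem:tame}. On $a+v$ they perform the five moves and leave $v$ unchanged.
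\end{proof}

\subsection{Proof of Theorem~\ref{thm:chains}}\label{app:chains}

We use the parameters
\[
\Delta=M^{-4},\quad B=M^{13},\quad K=M^3,\quad A=BK,\quad \ell=\Delta/B,\quad\kappa=M^{-2},\quad w_*=M^{-2}(10/9)^n .
\]
The integers $B$, $K$ and $A$ are odd. We often use the following fact: translating $\gN(x,\alpha^2I)$, or any mixture of such laws, by a vector $v$ changes it by at most $\|v\|/(2\alpha)$ in total variation.

\myparagraph{Step 1: chains on random lattices.}
A \emph{random lattice} is $d+\Delta\Z^n$ with $d$ uniform on $[0,\Delta)^n$. Its points are the centers of half-open cubes of side $\Delta$, and rounding sends a point to the center of its cube. The rounding error of a fixed point is uniform on $[-\Delta/2,\Delta/2]^n$. Also, for measurable $F\ge0$,
\begin{equation}\label{eq:unfold}
\E\sum_{y\in d+\Delta\Z^n}F(y)=\Delta^{-n}\int F .
\end{equation}

The seed $\omega$ consists of the following independent objects:
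\begin{itemize}[leftmargin=2em,itemsep=0ex]
\item random lattices $\gL_0,\dots,\gL_N$, with offsets $d_0,\dots,d_N$;
\item random lattices $\gL_k'$ and $\gL_k''$, for $1\le k\le N$;
\item numbers $\theta_1,\dots,\theta_N$ uniform on $[0,1)$, and a vector $\zeta$ uniform on $[0,\ell)^n$.
\end{itemize}
Let $\tilde f_k$ be $f_k$ rounded to $\gL_k'$, and let $\tilde g_k$ be $g_k$ rounded to $\gL_k''$. For a measure $\rho$, write $\rho[y]$ for the mass of the cube of side $\Delta$ centered at $y$. Define
\[
P_k(y'\mid y)=\gN(\tilde f_k(y),\alpha_k^2I)[y'],\qquad
Q_k(y\mid y')=\gN(\tilde g_k(y'),\beta_k^2I)[y].
\]
These are positive transition probabilities from $\gL_{k-1}$ to $\gL_k$ and back. For $\mathbf y=(y_0,\dots,y_N)$ put
\[
\mathsf p(\mathbf y)=\nu[y_0]\prod_kP_k(y_k\mid y_{k-1}),\qquad
\mathsf q(\mathbf y)=\gamma[y_N]\prod_kQ_k(y_{k-1}\mid y_k).
\]

Fix the lattices $\gL_k'$ and $\gL_k''$. The formulas above make sense for all real paths and do not involve $d_0,\dots,d_N$. The function $\bar P=\Delta^{-n(N+1)}\mathsf p$ is the density of the chain obtained from $P$ by replacing $f_k$ with $\tilde f_k$ and adding independent uniform noise on $[-\Delta/2,\Delta/2]^n$ at the start and after each transition. Each of these $N+1$ changes is a mixture of translations of length at most $\sqrt n\Delta$. Coupling step by step gives
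\begin{equation}\label{eq:bar}
\TV(\bar P,P)\le(N+1)\sqrt n\,\Delta M\le1/M .
\end{equation}
The same holds for $\bar Q=\Delta^{-n(N+1)}\mathsf q$ and $Q$. No continuity of $f_k$ or $g_k$ is used here. By~\eqref{eq:unfold},
\begin{equation}\label{eq:overlap}
\E\sum_{\substack{\mathbf y\in\gL_0\times\dots\times\gL_N\\ \text{confined}}}\min(\mathsf p,\mathsf q)
=\E\int_{\text{confined}}\min(\bar P,\bar Q)\ \ge\ 1-\tau-2/M .
\end{equation}

\myparagraph{Step 2: an injective map that runs the chains.}
The law $P_k(\cdot\mid y)$ on $\gL_k$ is a product of $n$ explicit one-dimensional laws. Subdivide $[0,1)$ according to the first of them, subdivide each part according to the second, and so on. This gives disjoint intervals $I_k(y'\mid y)$, closed on the left and open on the right, with lengths $P_k(y'\mid y)$. They cover $[0,1)$ up to a countable set. Given $\tilde f_k(y)$, it takes $O(n)$ operations to compute an interval, or to find the interval containing a given number. Define intervals $I_k'(y\mid y')$ from $Q_k(\cdot\mid y')$ in the same way.

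Define a partial map $V_k:\gL_{k-1}\times[0,1)\to\gL_k\times[0,1)$ as follows. Given $(y,r)$, let $\tilde r=r+\theta_k\bmod1$ and find $y'$ with $\tilde r\in I_k(y'\mid y)$. Let $r'$ be the image of $\tilde r$ under the increasing affine bijection from $I_k(y'\mid y)$ to $I_k'(y\mid y')$. Put $V_k(y,r)=(y',r')$. The pair $(y',r')$ determines $y$, then $\tilde r$, then $r$. So $V_k$ is injective, and its inverse is computed in the same way. Let $V=V_N\circ\dots\circ V_1$.

Fix all the lattices and a starting point $(y_0,r_0)$. At each step, $\tilde r$ is uniform and independent of the past. Hence the orbit is almost surely defined, and $(y_0,\dots,y_N)$ is a Markov chain with transitions $P_k$. The product of the slopes in the first $k$ steps is
\[
w_k=\prod_{j\le k}\frac{Q_j(y_{j-1}\mid y_j)}{P_j(y_j\mid y_{j-1})},\qquad w_0=1 .
\]

\myparagraph{Step 3: cells.}
Divide each cube of $\gL_0$ into $B^n$ \emph{cells} of side $\ell$, numbered lexicographically from $0$. To the cell $c$ with number $i$ in the cube centered at $y_0$, attach the segment $\{y_0\}\times[iB^{-n},(i+1)B^{-n})$. The path and the weights $w_k$ of $c$ are those of the left endpoint of this segment.

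Call $c$ \emph{uncut} if at each step $k$ the current image of its segment, rotated by $\theta_k$, lies in a single interval $I_k(y_k\mid y_{k-1})$. In that case $V$ maps the segment onto $\{y_N\}\times J_c$, where $J_c$ is an interval of length $w_NB^{-n}$. These images are disjoint for distinct uncut cells, because $V$ is injective. Call $c$ \emph{regular} if it is uncut, its path is confined, and $w_N\ge w_*$. Algorithm~\ref{alg:trace} decides regularity and computes $y_N$ and $J_c$.

We claim that, for fixed lattices and every cell $c$,
\begin{equation}\label{eq:cut}
\Pr[\text{the path of $c$ is confined and $c$ is cut}]\le1/M .
\end{equation}
Suppose that $c$ is uncut before step $k$. Its segment then has length $w_{k-1}B^{-n}$. For a given $y'$, the event that $y_k=y'$ and a cut occurs requires $\tilde r$ to lie within this distance of the right endpoint of $I_k(y'\mid y_{k-1})$. Its conditional probability is therefore at most $w_{k-1}B^{-n}$. So the probability of a confined path with its first cut at step $k$ is at most
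\[
\sum_{y_1,\dots,y_k}\ \prod_{j<k}P_j(y_j\mid y_{j-1})\cdot w_{k-1}B^{-n}
=B^{-n}\sum_{y_1,\dots,y_k}\ \prod_{j<k}Q_j(y_{j-1}\mid y_j),
\]
where all points range over $[-M,M]^n$. For fixed $y_{k-1}$, the sum of the last product over $y_1,\dots,y_{k-2}$ is at most the probability that the generation chain goes from $y_{k-1}$ to $y_0$. It is therefore at most $1$. Each of $y_{k-1}$ and $y_k$ takes at most $(2M/\Delta+1)^n\le M^{6n}$ values. Summing over $k$ gives the bound $NM^{12n}B^{-n}\le M^{1-n}\le1/M$. This proves~\eqref{eq:cut}.

Now put $a_c=B^{-n}\min\{\nu[y_0],\gamma[y_N]w_N\}$. We show that
\begin{equation}\label{eq:regular}
\E\sum_{c\text{ regular}}a_c\ge1-\tau-4/M .
\end{equation}
Each cube contains $B^n$ cells, and the path of each cell has transitions $P_k$. So the expected sum of $a_c$ over cells with confined paths equals the left side of~\eqref{eq:overlap}. Since $a_c\le B^{-n}\nu[y_0]$, the cut cells among them contribute at most $1/M$, by~\eqref{eq:cut}.

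It remains to bound the contribution of cells with $w_N<w_*$. Let $t=(2\pi)^{-n/2}w_*$. These cells have $\gamma[y_N]w_N\le\Delta^nt$. By~\eqref{eq:unfold} they contribute at most $\int\min(\bar\nu,t)$, where $\bar\nu(y)=\Delta^{-n}\nu[y]$. Let $\phi$ be the density of $\gN(\frac12\mathbf 1,\frac14I)$. By Cauchy--Schwarz,
\[
\Big(\int\min(\bar\nu,t)\Big)^2\le t\Big(\int\sqrt{\bar\nu}\Big)^2\le t\int\frac{\bar\nu}{\phi}
=w_*2^{-n}\,\E_{X\sim\bar\nu}\,e^{2\|X-\frac12\mathbf 1\|^2}.
\]
Condition on the sample from $\mu$ and on the uniform noise. The coordinates of $X-\frac12\mathbf 1$ are then independent Gaussians with variance $\sigma^2\le0.01$ and means $a$ satisfying $|a|\le0.501$. Each contributes a factor $(1-4\sigma^2)^{-1/2}e^{2a^2/(1-4\sigma^2)}\le1.8$. The right side is thus at most $w_*0.9^n=M^{-2}$, and~\eqref{eq:regular} follows.

\myparagraph{Step 4: assigning tiles to cells.}
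Divide each cube of $\gL_N$ into $A^n$ \emph{tiles} of side $\Delta/A=M^{-20}$, numbered lexicographically from $0$. Call the first $A'=(1-1/M)A^n$ of them \emph{ordinary} and the others \emph{spare}. Put $\bar w_c=w_N$ if $c$ is regular, and $\bar w_c=w_*$ otherwise. Let
\[
q_c=\text{the largest odd integer not exceeding }K\big((1-1/M)\bar w_c\big)^{1/n}.
\]
The quantity on the right is at least $M^2$, because $\bar w_c\ge w_*$ and $n\ge2$. It is at most $A$, because $\bar w_c\le B^n$. Hence
\begin{equation}\label{eq:q}
q_c\le A,\qquad(q_c/K)^n\ge(1-2M^{-2})^n(1-1/M)\,\bar w_c\ge(1-3/M)\,\bar w_c .
\end{equation}

We give each cell $q_c^n$ tiles, with no tile used twice.
\begin{itemize}[leftmargin=2em,itemsep=0ex]
\item For a regular cell $c$, consider the ordinary tiles in the cube of $y_N$ whose numbers $j$ satisfy $j/A'\in J_c$. There are at least $\lfloor A'|J_c|\rfloor=\lfloor(1-1/M)K^nw_N\rfloor\ge q_c^n$ of them. Give $c$ the first $q_c^n$.
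\item For the cube of $\gL_0$ centered at $d_0+\Delta z$, list the spare tiles of the $2^n$ cubes of $\gL_N$ centered at $d_N+\Delta(2z+\{0,1\}^n)$. Split the list into $B^n$ consecutive runs, one for each cell. A run has $2^nK^n/M\ge K^nw_*$ tiles. Give each irregular cell the first $q_c^n$ tiles of its run.
\end{itemize}

Since $B$ and $A$ are odd, the cell centers are the points $d_0+\ell z$ and the tile centers are the points $d_N+(\Delta/A)z$, with $z\in\Z^n$. We identify cells and tiles with these integer vectors. For a cell $c\in\Z^n$ let
\[
\mathcal S_c=\{AMc+j:\ j\in\Z^n,\ \|j\|_\infty\le(q_c-1)/2\}.
\]
These sets are disjoint, and $|\mathcal S_c|=q_c^n$. Let $\mathcal S$ be their union over the cells with $y_0\in[-M,M]^n$. Define $\pi$ on $\mathcal S$ by matching $\mathcal S_c$, in lexicographic order, with the tiles given to $c$. Then $\pi$ is injective, and all coordinates in its domain and range are at most $D=M^{36}$ in absolute value.

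To evaluate $\pi(a)$, or to find that $a\notin\mathcal S$, round $a/(AM)$ to obtain $c$ and trace that cell. To evaluate $\pi^{-1}$ at a tile, first find the only cell that could own it. For a spare tile this is read from its position. For the ordinary tile $j$ in the cube of $y_N$, it is the cell whose segment contains $V^{-1}(y_N,j/A')$; if this point is undefined, the tile has no owner. Then trace the cell and check. Each evaluation takes $O(N)$ evaluations of $f_k,g_k$ and $M^C$ operations.

\myparagraph{Step 5: the flow, and parts (a) and (b).}
Let $H_0$ be the composition of the following layers, in this order.
\begin{enumerate}[leftmargin=2em,itemsep=0ex]
\item The map $x\mapsto(x-d_0)/\ell$. It sends the cell $c$ to the unit cube centered at $c$.
\item The squeeze $S_{1-\kappa,\,1/M}$.
\item The radial map with parameters $(1/2,\ q_c/(2A))$ at each $c\in\Z^n$.
\item The map $x\mapsto AMx$.
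\item The squeeze $S_{1-\kappa,\,1/2}$.
\item The map $\Pi$ of Lemma~\ref{lem:perm}.
\item The squeeze $S_{1/2,\,1-\kappa}$.
\item The map $x\mapsto d_N+(\Delta/A)x$. It sends unit cubes to tiles.
\end{enumerate}
Put $H(x)=H_0(x-\zeta)$, $G_0=H_0^{-1}$ and $G=H^{-1}=G_0+\zeta$. By Lemmas~\ref{lem:tame} and~\ref{lem:perm}, $H$ is tame for every $\omega$. This proves (a). Every layer, its inverse and its velocity have closed forms that use at most one value $q_c$ or $O(1)$ values of $\pi^{\pm1}$. This proves (b).

We next describe $H_0$ on most of a cell. The \emph{core} of a cube is the concentric cube whose side is smaller by the factor $1-\kappa$. Layers 1 and 2 scale the core of the cell $c$ to the cube of side $1/M$ centered at $c$. This cube lies in the ball of radius $1/4$ around $c$, on which layer 3 is a scaling by $q_c/A$. After layer 4 it is the cube of side $q_c$ centered at $AMc$, which is the union of the unit cubes centered at the points of $\mathcal S_c$. If $y_0\in[-M,M]^n$, layers 5 to 7 translate the core of the unit cube at $a\in\mathcal S_c$ to the core of the unit cube at $\pi(a)$.

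Accordingly, divide the core of $c$ into $q_c^n$ equal \emph{subcubes}, and call their cores the \emph{pieces} of $c$. We have shown the following.
\begin{quote}
$(\star)$ If $y_0\in[-M,M]^n$, then $H_0$ maps each piece of $c$ onto the core of a tile given to $c$. On that core, $G_0$ has the form $z\mapsto\lambda_cz+\text{const}$, with $\lambda_c=(1-\kappa)K/q_c$.
\end{quote}
The pieces fill a fraction $(1-\kappa)^{2n}\ge1-2/M$ of the cell. By~\eqref{eq:q},
\begin{equation}\label{eq:lambda}
\lambda_c^{-n}\ge(1-3/M)\,\bar w_c,\qquad\text{and hence}\qquad\lambda_c\le0.91M^{2/n}.
\end{equation}

\myparagraph{Step 6: parts (c) and (d).}
Let $\nu^\square$ be obtained by averaging the density of $\nu$ over each cube of $\gL_0$. Let $\gamma^\square$ be obtained from $\gamma$ and $\gL_N$ in the same way. We have $\nu^\square(x)=\E_U\nu(x+U_0+U)$, where $U$ is uniform on the centered cube of side $\Delta$ and $U_0$ is the rounding error of $x$. The law of $U_0$ does not depend on $x$. The translation bound therefore gives
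\begin{equation}\label{eq:square}
\E\,\TV(\nu,\nu^\square)\le1/M,\qquad\E\,\TV(\gamma,\gamma^\square)\le1/M .
\end{equation}
Translating $\nu$ by $\pm\zeta$ also changes it by at most $1/M$.

Let $\Omega$ be the union of the pieces of the regular cells. On a piece of a regular cell $c$, the density of $\nu^\square$ is $\Delta^{-n}\nu[y_0]$. By $(\star)$, the density of $(G_0)_\#\gamma^\square$ there is $\Delta^{-n}\gamma[y_N]\lambda_c^{-n}$. A cell has volume $\Delta^nB^{-n}$. So~\eqref{eq:lambda} and~\eqref{eq:regular} give
\begin{equation}\label{eq:final}
\E\int_\Omega\min\big(\nu^\square,(G_0)_\#\gamma^\square\big)\ge(1-5/M)\,\E\sum_{c\text{ regular}}a_c\ge1-\tau-9/M .
\end{equation}
Thus $\E\,\TV((G_0)_\#\gamma^\square,\nu^\square)\le\tau+9/M$. Together with~\eqref{eq:square} and the bound for $\zeta$, this proves (c).

For (d), let $(y_0,\dots,y_N)$ be the path of the cell that contains $X-\zeta$. Then $\|y_0-X\|\le\sqrt n\Delta\le M^{-3}$. The numbers $\theta_k$ are independent of $X$, $\zeta$ and the lattices. So, given the latter, the path has transitions $P_k$. Now average over $X$ and $\gL_0,\dots,\gL_N$. The path then has the law $\bar P$, except that its initial distribution is translated by $-\zeta$. By~\eqref{eq:bar}, its law is within $2/M$ of $P$. By~\eqref{eq:square} and~\eqref{eq:final}, $X-\zeta\in\Omega$ with probability at least $1-\tau-C/M$. On this event $H(X)$ lies in the cube of $y_N$, so $\|H(X)-y_N\|\le M^{-3}$.

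\myparagraph{Step 7: part (e).}
Let $c$ be the cell containing $x-\zeta$. It has $y_0\in[-M,M]^n$. Call a point \emph{deep} if it lies in a subcube of its cell, and remains in it when the subcube is shrunk about its center by the factor $1-2\kappa$. Within any one cell, a point fails to be deep only if, for some $i$, its $i$-th coordinate lies in an exceptional set of length at most $3\kappa\ell$.

Fix $i$ and all of $\omega$ except $\zeta_i$. The cells and the numbers $q_c$ do not depend on $\zeta$. As $\zeta_i$ ranges over $[0,\ell)$, the point $x-\zeta$ meets at most two cells. So its $i$-th coordinate is exceptional with probability at most $6\kappa$. Hence $x-\zeta$ is deep with probability at least $1-6n\kappa\ge1-6/M$. In that case, by $(\star)$, the ball of radius $M^{-23}\le\kappa\Delta/(2A)$ around $H(x)$ lies in the core of a tile given to $c$. On this ball, $G(H(x)+\delta)=x+\lambda_c\delta$.

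It remains to compare $G'$ with $G$. Along the path of $c$, the point $y_{k-1}$ is independent of $\gL_k'$, and the point $y_k$ is independent of $\gL_k''$. Two fixed vectors $v,v'$ round to different points of a random lattice with probability at most $\|v-v'\|_1/\Delta$. Hence, except with probability $2NnM^{-7}/\Delta\le2/M$, the primed and unprimed maps have the same rounded values at $y_{k-1}$ and $y_k$ for every $k$. By induction on $k$, the cell $c$ then has the same path and the same intervals in both constructions. It therefore has the same regularity status, the same $q_c$ and the same tiles. By $(\star)$, $G'=G$ on the cores of these tiles. With~\eqref{eq:lambda}, this proves (e).\qed

\subsection{Proof of Proposition~\ref{prop:match}}

\myparagraph{Bounds on the score.}
Given $e^{-t}Y+\sigma_tZ=x$, the law of $Y$ is proportional to
\[
\exp\big(e^{-t}\langle x,y\rangle/\sigma_t^2-e^{-2t}\|y\|^2/(2\sigma_t^2)\big)\,\mu(\dd y).
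\]
Consequently,
\[
s_t(x)=\frac{e^{-t}\E[Y\mid x]-x}{\sigma_t^2},\qquad
\nabla s_t(x)=-\frac I{\sigma_t^2}+\frac{e^{-2t}\mathrm{Cov}(Y\mid x)}{\sigma_t^4}.
\]
The time derivative of $\E[Y\mid x]$ is the conditional covariance of $Y$ with the time derivative of the exponent. Since $\|Y\|\le\sqrt n$ and $\sigma\le\sigma_t\le1$, we obtain
\begin{equation}\label{eq:reg}
\|\nabla s_t\|\le(n/\sigma)^C,\qquad\|s_t(x)\|+\|\partial_ts_t(x)\|\le(n/\sigma)^C(1+\|x\|).
\end{equation}
Also $s_t(x)=-\E[Z\mid x]/\sigma_t$, so $\E_{p_t}\|s_t\|^2\le n/\sigma_t^2$.

The Jacobian of the right side of~\eqref{eq:pf} satisfies
\begin{equation}\label{eq:onesided}
-I-\nabla s_t\preceq(\sigma_t^{-2}-1)I=(\dot\sigma_t/\sigma_t)I .
\end{equation}
Hence $\Phi_t$ is $(\sigma_t/\sigma)$-Lipschitz, and $\Phi$ is $(1/\sigma)$-Lipschitz.

\myparagraph{The reference law.}
Let $b_t^\pm(x)=x+(1\pm\eta)s_t(x)$, and let $W_t$ be a Brownian motion. Let $\mathsf X_t$ solve
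\[
\dd\mathsf X_t=-b_t^-(\mathsf X_t)\,\dd t+\sqrt{2\eta}\,\dd W_t,\qquad\mathsf X_0\sim\nu .
\]
The drift is globally Lipschitz. The densities $p_t$ solve the associated Fokker--Planck equation, because
\[
\nabla\cdot(b_t^-p_t)+\eta\,\nabla\cdot\nabla p_t=\nabla\cdot(xp_t)+\nabla\cdot\nabla p_t=\partial_tp_t .
\]
So $\mathsf X_t\sim p_t$. Let $R$ be the law of $(\mathsf X_{kh})_{k=0}^N$.

The time reversal theorem~\cite{hp} says that a diffusion with Lipschitz drift $b$, noise $\sqrt{2\eta}\,\dd W$ and smooth positive densities $p_t$ of finite Fisher information has a reversal with the same noise and drift $-b+2\eta\nabla\log p_t$. Here the reversed drift is $b^+$.

We also use the standard consequence of Girsanov's theorem, as in~\cite{chen}. Consider a diffusion with noise $\sqrt{2\eta}\,\dd W$ and drift $b$, and an Euler scheme with the same noise and with drift $\hat b$ frozen on each step. The relative entropy of the diffusion with respect to the scheme is at most that of the initial laws plus $\frac1{4\eta}\E\int\|b-\hat b\|^2\dd t$. The expectation is taken along the diffusion.

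For $|t-t'|\le h$ we have $\E\|\mathsf X_t-\mathsf X_{t'}\|^2\le Chn/\sigma^2$. By~\eqref{eq:reg}, it follows that
\[
\E\|b_t^\pm(\mathsf X_t)-b_{t'}^\pm(\mathsf X_{t'})\|^2\le h(n/\sigma)^C .
\]
Convexity of relative entropy gives $\KL(p_T\|\gamma)\le ne^{-2T}\le\eps^2/200$. Choose $C_0$ so large that $Th(n/\sigma)^C/\eta\le\eps^2/200$. Split each drift error into its discretization part and its score part, using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. Applying the entropy bound forward and backward in time gives
\[
\KL(R\|P)\le\frac{(1-\eta)^2\esc^2}{2\eta}+\frac{\eps^2}{100},\qquad
\KL(R\|Q)\le\frac{(1+\eta)^2\esc^2}{2\eta}+\frac{\eps^2}{100}.
\]
Pinsker's inequality yields $\TV(R,P)+\TV(R,Q)\le\esc/\sqrt\eta+\eps/4$.

\myparagraph{Distance from the PF-ODE.}
Let $D_t=\mathsf X_t-\Phi_t(\mathsf X_0)$ and $U_t=\E\|D_t\|^2/\sigma_t^2$. The drift of $\mathsf X_t$ is the PF-ODE drift plus $\eta s_t$. By It\^o's formula and~\eqref{eq:onesided},
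\[
\dot U_t\le\frac{2\eta\,\E\langle D_t,s_t(\mathsf X_t)\rangle+2\eta n}{\sigma_t^2}\le\frac{\eta(U_t+3n)}{\sigma_t^2}.
\]
The second step uses $2\E\langle D_t,s_t\rangle\le U_t+\sigma_t^2\E\|s_t\|^2\le U_t+n$. We have $U_0=0$ and
\[
\int_0^T\sigma_t^{-2}\dd t=T+\log(\sigma_T/\sigma)\le2\log m .
\]
Therefore $\E\|D_T\|^2\le3n(e^{2\eta\log m}-1)$.

For $t\ge T$, the vector $x+s_t(x)=\E[e^{-t}Y+(\sigma_t-\sigma_t^{-1})Z\mid x]$ has norm at most $2\sqrt n\,e^{-t}$ in $L^2(p_t)$. Integrating over $t\ge T$ gives $\E\|\Phi(\mathsf X_0)-\Phi_T(\mathsf X_0)\|^2\le4n/m^2\le4n\eta$. These two estimates prove the claim when $\eta\log m\le1$. When $\eta\log m>1$, the claim holds because $\mathsf X_T$ and $\Phi(\mathsf X_0)$ both have second moment at most $2n$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:chains} to the chains~\eqref{eq:chains}. Take an odd $M\le m^C$ that satisfies its hypotheses, with $M\ge2m$ and with every error term $C/M$ below at most $\eps/8$. Parts (a), (b) and (e) follow directly.

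Under $R$, each coordinate of each $X_k$ is a mixture of Gaussians with mean in $[0,1]$ and variance at most $1$. So a path is unconfined with probability at most $2n(N+1)e^{-(M-1)^2/2}\le1/M$. Since $\min(P,Q)\ge R-(R-P)_+-(R-Q)_+$, Proposition~\ref{prop:match} gives
\[
\tau\le\esc/\sqrt\eta+\eps/4+1/M .
\]
This proves the bound in (c). The equality in (c) holds because $G$ is a bijection.

For (d), let $(y_k)$ be the path in Theorem~\ref{thm:chains}(d). Except with probability $\tau+C/M$,
\[
\|H(X)-\Phi(X)\|\le\|y_N-\Phi(y_0)\|+M^{-3}(1+1/\sigma).
\]
We may assume $r\ge4M^{-2}$, since otherwise the claimed bound exceeds $1$. The last term is then at most $r\sqrt n/2$. The law of the path is within $C/M+\TV(P,R)$ of $R$. Under $R$, Markov's inequality gives
\[
\Pr\big[\|X_N-\Phi(X_0)\|>r\sqrt n/2\big]\le C\eta\log m/r^2 .
\]
Adding the three probabilities proves (d).\qed

\subsection{Proofs of Corollaries~\ref{cor:euler} and~\ref{cor:edit}}

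\begin{proof}[Proof of Corollary~\ref{cor:euler}]
The field $u$ is tame. By Gr\"onwall's inequality, an exact trajectory started from $x$, in either direction, has norm at most $M^C(1+\|x\|)$. On a step inside one of the intervals in the definition of tameness, the local error is at most $M^C(1+\|x\|)/N_E^2$. On each of the at most $C$ other steps, it is at most $M^C(1+\|x\|)/N_E$. An Euler step is $(1+C\log M/N_E)$-Lipschitz, so each local error is amplified by at most $M^C$. Hence, for all $x$ and $z$,
\[
\|\widehat H(x)-H(x)\|\le M^C(1+\|x\|)/N_E,\qquad\|\widehat G(z)-G(z)\|\le M^C(1+\|z\|)/N_E .
\]
Take $z=\widehat H(x)$, which has $\|z\|\le M^C(1+\|x\|)$, and use $\|G(z)-x\|\le M^C\|z-H(x)\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edit}]
Here $\log m=(C_1+1)\log(n/\sigma\eps)$. For large $C_1$ we have $Cn\eta\log m\le\eps^3$. Theorem~\ref{thm:main}(d) with $r=\eps/\sqrt n$ then gives the first probability bound. By (c), the laws of $(\omega,G(Z))$ and $(\omega,X)$ are within $\eps$ in total variation. Since $H(G(Z))=Z$, the second bound follows.

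For two targets, $H_1(X)$ is independent of the second seed, and its law is within $\eps$ of $\gamma$. So the law of $X'$ is within $2\eps$ of $\nu_2$, and $\|\Phi_2(X')-H_1(X)\|\le\eps$ except with probability $4\eps$. Finally, $\|H_1(X)-\Phi_1(X)\|\le\eps$ except with probability $2\eps$.
\end{proof}

\end{document}
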